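# An elementary proof that the Bayesian 'sandwich' is consistent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li and Rice showed that the posterior variance, multiplied by the posterior mean of a lack-of-fit matrix, consistently estimates the sampling variance of the posterior mean, even when the model is wrong. Their proof rests on the Bernstein–von Mises theory for misspecified models. We give a short proof that uses none of that theory. A matrix identity shows that their assumption on the lack-of-fit matrix already controls the Hessian of the log-likelihood, and a symmetry argument shows that consistent tests make distant parameter values negligible. Taylor's theorem and dominated convergence do the rest. Both conclusions of the original theorem are obtained, and three of its hypotheses are dropped.

## 1. Introduction

A standard error should describe how an estimate varies over repeated samples. When a regular parametric model is correct, the posterior standard deviation does this in large samples. When the model is wrong it generally does not, because the sampling variance then takes the 'sandwich' form of Huber (1967).

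Li and Rice (2022) correct the posterior variance by a matrix derived from a loss function. Their main result, Theorem 3.2, says that the corrected variance converges to the sandwich, and that the posterior mean is asymptotically Normal with this variance. Once the results it cites are included, however, the proof is long.

### 1.1 Literature review: Posterior means and variances under model violations

Li and Rice prove convergence of the correction matrix in a separate lemma. For the posterior variance, the posterior mean and posterior consistency they appeal to Kleijn and van der Vaart (2012). That work proceeds in four stages:

1. an empirical-process expansion of the likelihood;
2. a root-$n$ contraction theorem, using exponentially powerful tests against fixed alternatives and further tests against shrinking ones;
3. a Normal approximation in total variation;
4. a separate argument for Bayes point estimates.

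Convergence in total variation does not by itself give convergence of variances, so this route also needs a tail estimate for second moments.

A more direct tradition applies Laplace's method to the posterior density. It includes Bickel and Yahav (1969) and, without a correct model, Chernozhukov and Hong (2003) and Miller (2021). These arguments assume that the average log-likelihood stays uniformly below its peak outside each neighborhood of the limiting parameter. Li and Rice assume instead that consistent tests exist, and Miller remarks that it is unclear how to adapt such conditions to his setting.

Other results also have different hypotheses. Bunke and Milhaud (1998) prove asymptotic Normality of Bayes estimates under conditions of their own. Ray, Avella Medina and Rush (2023) obtain convergence of posterior moments, assuming a local quadratic expansion and a bound on a higher moment of the rescaled posterior. Brunel (2026) uses convex analysis for log-concave posteriors.

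### 1.2 Manuscript outline

We show that two short observations make Laplace's method available under Li and Rice's hypotheses. Section 2 gives the first, which controls the likelihood far from the limiting parameter. Section 3 states the theorem and gives the second, which controls the likelihood nearby. Section 4 illustrates the conditions, and Section 5 is a brief discussion. The complete proof is in Section A of the Supplementary Material, and Section B matches our conditions with the original ones.

## 2. Tests and the tails of the likelihood

Let $Z_1,Z_2,\dots$ be independent observations from a distribution $P_0$ with density $p_0$, and write $E_0$ for expectation under $P_0$. The working model has jointly measurable densities $p_\theta(z)$, indexed by an open set $\Theta\subset\mathbb R^p$. Let $\theta^*\in\Theta$ be the minimal Kullback–Leibler point, and put

$$l_i(\theta)=\log p_\theta(Z_i),\qquad L_n(\theta)=\prod_{i=1}^n\frac{p_\theta(Z_i)}{p_{\theta^*}(Z_i)} .$$

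With prior density $\pi$, the posterior distribution $\Pi_n$ of the parameter $\vartheta$ has density proportional to $L_n\pi$. Posterior means and variances are written $E_{\Pi_n}$ and $Var_{\Pi_n}$. We use the Euclidean norm for vectors and the operator norm for matrices.

The first two conditions are global.

**C1 (Tests).** For each $\eta>0$ there are tests $\phi_n=\phi_n(Z_1,\dots,Z_n)\in[0,1]$ such that

$$\alpha_n:=E_0\phi_n\to0,\qquad \beta_n:=\sup_{\|\theta-\theta^*\|\ge\eta}E_0\{(1-\phi_n)L_n(\theta)\}\to0 .$$

**C2 (The posterior variance exists).** With probability tending to one, $\int(1+\|\theta\|^2)L_n(\theta)\pi(\theta)\,d\theta<\infty$.

The contribution of distant parameter values is measured by

$$R_n(\eta)=\int_{\|\theta-\theta^*\|\ge\eta}(1+\|\theta-\theta^*\|^2)\,L_n(\theta)\,\pi(\theta)\,d\theta .$$

**Proposition 2.1.** *Under C1 and C2, $n^aR_n(\eta)\overset{P_0}{\to}0$ for all $a>0$ and $\eta>0$.*

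Condition C1 specifies no rate, so the proof has to create one. If a test accepts on each of about $\log n$ small blocks of data, the expected likelihood ratio shrinks by a power of $n$. A symmetric function of the sample barely notices this conditioning, because the sample already contains many such runs of acceptances.

The ingredients are familiar. Splitting an integrated likelihood with a test goes back to Schwartz (1965). Repeating a test on blocks is standard (van der Vaart, 1998, §10.2), and the symmetry step is a form of the second-moment method for mixtures (Ingster and Suslina, 2003). We have not seen them combined in this way. The combination needs no bound on $E_0L_n(\theta)$, which can be infinite under misspecification.

## 3. Consistency of the Bayesian sandwich

With dots denoting derivatives in $\theta$, define

$$I_n(\theta)=-\frac1n\sum_{i=1}^n\ddot l_i(\theta),\qquad J_n(\theta)=\frac1n\sum_{i=1}^n\dot l_i(\theta)\dot l_i(\theta)^T,\qquad A_n(\theta)=J_n(\theta)I_n(\theta)^{-1}.$$

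The population versions are $I(\theta)=E_0I_1(\theta)$, $J(\theta)=E_0J_1(\theta)$ and $A(\theta)=J(\theta)I(\theta)^{-1}$. We abbreviate $I=I(\theta^*)$ and $J=J(\theta^*)$. Li and Rice's estimates are

$$\hat d=E_{\Pi_n}(\vartheta),\qquad \hat\Omega=E_{\Pi_n}\{A_n(\vartheta)\},\qquad \hat\Sigma=Var_{\Pi_n}(\vartheta)\,\hat\Omega .$$

The remaining conditions are as follows.

**C3 (Local regularity).** Almost surely, $l_1$ is twice differentiable on a fixed ball around $\theta^*$ and Lipschitz there with constant $m(Z_1)$, where $E_0m^2<\infty$. For a symmetric positive definite matrix $V$,

$$E_0\{l_1(\theta^*)-l_1(\theta^*+u)\}=\tfrac12u^TVu+o(\|u\|^2)\qquad(u\to0).$$

The matrix $J$ is invertible, and $\pi$ is continuous and positive at $\theta^*$.

**C4 (Correction matrix).**

(i) $A(\theta^*)=JI^{-1}$ exists, and $A$ is continuous at $\theta^*$.

(ii) For all $\epsilon,\gamma>0$ there is $\eta>0$ such that, for all large $n$,

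$$P_0\Big(\sup_{\|\theta-\theta^*\|<\eta}\|A_n(\theta)-A(\theta)\|>\epsilon\Big)<\gamma .$$

(iii) With $U_n(M)=E_{\Pi_n}[\|A_n(\vartheta)\|\,\mathbf 1\{\|A_n(\vartheta)\|>M\}]$, for every $\epsilon>0$,

$$\lim_{M\to\infty}\limsup_{n\to\infty}P_0\{U_n(M)>\epsilon\}=0 .$$

**Theorem 3.1** (Li and Rice, 2022, Theorem 3.2)**.** *Under C1–C4,*

$$n\hat\Sigma\overset{P_0}{\to}I^{-1}JI^{-1}\qquad\text{and}\qquad\sqrt n(\hat d-\theta^*)\overset{d}{\to}N(0,\,I^{-1}JI^{-1}).$$

The original proof uses C4 only to handle $\hat\Omega$. Our second observation is that C4 also determines the local shape of the posterior, through the identity

$$I_n(\theta)=A_n(\theta)^{-1}J_n(\theta).\tag{1}$$

Near $\theta^*$, the first factor is controlled by C4 and the second by the Lipschitz condition. The Hessian is therefore nearly constant on any shrinking ball, however slowly it shrinks. Proposition 2.1 provides such a ball with negligible mass outside it, so there is no intermediate region to treat.

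## 4. Examples

Neither example is used in the proof. The first shows that our conditions cover cases excluded by the original ones. The second explains why C2 is stated.

### 4.1 Estimating a Normal mean, with heavy-tailed data

Fit the model $N(\theta,1)$, with a Normal prior, to data with mean $\theta^*$ and variance $\sigma_0^2\in(0,\infty)$. Conditions C2 and C3 are immediate, with $V=I=1$ and $J=\sigma_0^2$. For C1, reject when $|\bar Z-\theta^*|>\eta/4$. On acceptance, $L_n(\theta)\le e^{-n\eta^2/4}$ whenever $|\theta-\theta^*|\ge\eta$. Finally, $A_n(\theta)=n^{-1}\sum_i(Z_i-\theta)^2$ converges locally uniformly and $E_{\Pi_n}\{A_n(\vartheta)^2\}$ is bounded in probability, which gives C4.

Theorem 3.1 thus applies to Student $t_3$ data. The original conditions exclude such data, since $m$ has no exponential moment and $E_0L_1(\theta)=\infty$ for every $\theta\ne\theta^*$.

### 4.2 A posterior with no variance

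Fit $N(g(\theta),1)$, with $g=\arctan$, to standard Normal data. Take $\Theta=\{|\theta|<1/2\}\cup\{|\theta|>1\}$ and $\pi(\theta)\propto(1+\theta^2)^{-1}$. The model is correct, C3 holds with $m(z)=|z|+2$, and rejecting when $|\bar Z|>g(\eta)/4$ gives C1. Here

$$A_n(\theta)=\frac{n^{-1}\sum_i\{Z_i-g(\theta)\}^2}{1+2\theta\{\bar Z-g(\theta)\}} .$$

When $|\bar Z|\le0.1$, the denominator exceeds $1/3$ in absolute value throughout $\Theta$, and C4 follows. The three further hypotheses listed in Section B also hold.

For every sample, however, $L_n$ is bounded away from zero. The posterior has Cauchy tails, and $\hat d$ and $\hat\Sigma$ are undefined. So C2, or an assumption implying it, has to be part of the theorem.

## 5. Discussion

The proof uses only standard tools: the law of large numbers, the central limit theorem, Taylor's theorem, variance bounds and basic integration theory. It needs no maximum likelihood estimate, empirical-process bound, exponential inequality or test against shrinking alternatives. Posterior consistency and the limits of the posterior mean and variance all come from one integral. That calculation is the classical Laplace argument cited in Section 1.1, and the final truncation step condenses Li and Rice's Lemma S1.

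Kleijn and van der Vaart's theory also covers log-likelihoods without second derivatives, and we do not reprove it in that generality. Nothing is lost for the present theorem, because $\hat\Sigma$ is defined through those derivatives.

---

# Supplementary Material

## A. Proofs

### A.1 Proof of Proposition 2.1

Fix $a,\eta>0$, let $F=\{\theta\in\Theta:\|\theta-\theta^*\|\ge\eta\}$, and take the tests in C1. We first show that, for any finite measure $\nu$ on $F$,

$$Y_n:=\min\Big(1,\ n^a\!\int_FL_n\,d\nu\Big)\quad\text{satisfies}\quad E_0Y_n\to0.\tag{S1}$$

Fix $k$ with $\alpha_k\le1/2$ and $\beta_k\le4^{-a}/2$. The function $w=(1-\phi_k)/(1-\alpha_k)$ of $k$ observations satisfies

$$0\le w\le2,\qquad E_0w=1,\qquad E_0\{wL_k(\theta)\}\le4^{-a}\quad(\theta\in F).$$

Let $r=\lceil\log_4n\rceil$. From the sample form $N=\lfloor n/(kr)\rfloor$ disjoint groups, each made of $r$ blocks of $k$ observations. Let $W_j$ be the product of the values of $w$ on the blocks of group $j$. The $W_j$ are independent, with $E_0W_j=1$ and $E_0W_j^2\le2^r\le2\sqrt n$. Their average $\bar W$ therefore satisfies

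$$E_0(\bar W-1)^2\le2\sqrt n/N\to0 .$$

Since $Y_n$ lies in $[0,1]$ and is symmetric in the observations,

$$E_0Y_n=E_0(\bar WY_n)+o(1)=E_0(W_1Y_n)+o(1).$$

Let $\phi$ be the test $\phi_{n-kr}$ applied to all observations outside the first group. Then $Y_n\le\phi+n^a\int_F(1-\phi)L_n\,d\nu$. By Tonelli's theorem and independence,

$$E_0(W_1Y_n)\le\alpha_{n-kr}+n^a\,4^{-ar}\,\beta_{n-kr}\,\nu(F).$$

This tends to zero because $4^r\ge n$ and $n-kr\to\infty$, proving (S1).

Now fix $s$ and condition on $Z_1,\dots,Z_s$. If $R_s(\eta)<\infty$, apply (S1) to the later observations, with the finite measure $d\nu=(1+\|\theta-\theta^*\|^2)L_s\pi\,d\theta$ on $F$. Bounded convergence gives, for each $\epsilon>0$,

$$\limsup_{n\to\infty}P_0\{n^aR_n(\eta)>\epsilon\}\le P_0\{R_s(\eta)=\infty\}.$$

By C2, the right side tends to zero as $s\to\infty$. ∎

### A.2 Proof of Theorem 3.1

Translate the parameter so that $\theta^*=0$; the symbols $P_0$ and $E_0$ still refer to the true distribution. Put $S_n=n^{-1/2}\sum_{i=1}^n\dot l_i(0)$. Any supremum that is not measurable is to be replaced by its measurable cover.

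**Step 1: The log-likelihood is nearly quadratic on a shrinking ball.**

Proposition 2.1 holds for every fixed $\eta$. Hence, for a non-random sequence $\eta_n\to0$ that decreases slowly enough,

$$T_n:=n^{1+p/2}R_n(\eta_n)\overset{P_0}{\to}0 .$$

Enlarging $\eta_n$ can only decrease $T_n$, so we may take $\eta_n\ge n^{-1/4}$. Let $B_n=\{\theta:\|\theta\|<\eta_n\}$. By C4(i) and (ii),

$$\sup_{B_n}\|A_n(\theta)-JI^{-1}\|\overset{P_0}{\to}0.\tag{S2}$$

Near $0$, the score $\dot l_1$ is continuous and bounded in norm by $m(Z_1)$. Dominated convergence, with bound $2m^2$, gives

$$E_0\sup_{B_n}\|J_n(\theta)-J_n(0)\|\le E_0\sup_{B_n}\|J_1(\theta)-J_1(0)\|\to0 .$$

With the law of large numbers for $J_n(0)$, this shows that $\sup_{B_n}\|J_n(\theta)-J\|\overset{P_0}{\to}0$. Since $JI^{-1}$ is invertible, (1) and (S2) now yield

$$\rho_n:=\sup_{B_n}\|I_n(\theta)-I\|\overset{P_0}{\to}0 .$$

By Taylor's theorem, for large $n$ and all $h$ with $h/\sqrt n\in B_n$,

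$$\Big|\log L_n(h/\sqrt n)-h^TS_n+\tfrac12h^TIh\Big|\le\tfrac12\rho_n\|h\|^2.\tag{S3}$$

**Step 2: The score has mean zero, and $I$ is positive definite.**

Fix $h$, and let

$$D_n=\sqrt n\{l_1(h/\sqrt n)-l_1(0)\}-h^T\dot l_1(0).$$

Then $D_n\to0$ almost surely and $|D_n|\le2\|h\|m(Z_1)$ for large $n$, so $E_0D_n^2\to0$. By C3, the first term of $D_n$ has mean $O(n^{-1/2})$. As $h$ is arbitrary, $E_0\dot l_1(0)=0$, and the central limit theorem gives $S_n\overset{d}{\to}N(0,J)$.

The variable $\log L_n(h/\sqrt n)-h^TS_n$ has the same variance as $D_n$, and by C3 its mean tends to $-\frac12h^TVh$. It therefore converges in probability to $-\frac12h^TVh$. By (S3) it also converges to $-\frac12h^TIh$. Both matrices are symmetric, so $I=V$, which is positive definite.

**Step 3: The posterior mean and variance.**

Let $\Delta_n=I^{-1}S_n$. We claim that

$$\sqrt n\,\hat d-\Delta_n\overset{P_0}{\to}0,\qquad n\,Var_{\Pi_n}(\vartheta)\overset{P_0}{\to}I^{-1},\qquad\Pi_n(B_n^c)\overset{P_0}{\to}0.\tag{S4}$$

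Since $\Delta_n$ is bounded in probability,

$$\varepsilon_n:=(1+\|\Delta_n\|^2)(\rho_n+T_n+n^{-1/4})\overset{P_0}{\to}0 .$$

Every subsequence has a further subsequence along which $\varepsilon_n\to0$ almost surely. It suffices to prove the limits in (S4) along such a subsequence, for a fixed sample path on which $\varepsilon_n\to0$.

Change variables to $t=\sqrt n\,\theta-\Delta_n$. The posterior density of $t$ is proportional to

$$f_n(t)=\exp\big(-\tfrac12\Delta_n^TI\Delta_n\big)\,L_n(\theta)\,\pi(\theta),$$

taken to be zero when $\theta\notin\Theta$. Let $G_n=\{t:\theta\in B_n\}$. Each fixed $t$ eventually lies in $G_n$, because $\|\Delta_n\|\le\varepsilon_nn^{1/4}$ and $\sqrt n\,\eta_n\ge n^{1/4}$.

On $G_n$, completing the square in (S3) with $h=t+\Delta_n$ gives

$$f_n(t)=\pi(\theta)\exp\{-\tfrac12t^TIt+\delta_n(t)\},\qquad|\delta_n(t)|\le\varepsilon_n(1+\|t\|^2).$$

So $f_n\mathbf 1_{G_n}$ converges pointwise to $f(t)=\pi(0)\exp(-\frac12t^TIt)$, and for large $n$ it is at most $2\pi(0)\exp(-\frac14t^TIt)$.

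Off $G_n$, use $f_n\le L_n\pi$, $dt=n^{p/2}d\theta$ and $1+\|t\|^2\le2n(1+\|\Delta_n\|^2)(1+\|\theta\|^2)$ to get

$$\int_{G_n^c}(1+\|t\|^2)f_n(t)\,dt\le2(1+\|\Delta_n\|^2)T_n\le2\varepsilon_n.\tag{S5}$$

Dominated convergence and (S5) give

$$\int(1+\|t\|^2)\,|f_n(t)-f(t)|\,dt\to0 .$$

The function $f$ is a positive multiple of the $N(0,I^{-1})$ density. Dividing by $\int f_n$, we find that the posterior mean of $t$ tends to $0$ and its posterior variance tends to $I^{-1}$. By (S5), the posterior probability of $G_n^c$ tends to $0$. These are the three limits in (S4).

**Step 4: The correction matrix.**

Let $M\ge\|JI^{-1}\|$. Splitting the posterior expectation between $B_n$ and its complement gives

$$E_{\Pi_n}\|A_n(\vartheta)-JI^{-1}\|\le\sup_{B_n}\|A_n(\theta)-JI^{-1}\|+2M\,\Pi_n(B_n^c)+U_n(M).$$

For fixed $M$, the first two terms tend to zero in probability, by (S2) and (S4). Letting $n\to\infty$ and then $M\to\infty$, C4(iii) shows that the left side tends to zero in probability. Hence $\hat\Omega$ exists with probability tending to one, and $\hat\Omega\overset{P_0}{\to}JI^{-1}$.

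Together with (S4) and Step 2, this gives

$$n\hat\Sigma=n\,Var_{\Pi_n}(\vartheta)\,\hat\Omega\overset{P_0}{\to}I^{-1}JI^{-1},\qquad\sqrt n\,\hat d=I^{-1}S_n+o_{P_0}(1)\overset{d}{\to}N(0,\,I^{-1}JI^{-1}).\qquad∎$$

## B. Regularity conditions for Theorem 3.1

Li and Rice list four conditions, RC1–RC4, in Section B of their supplement. They correspond to ours as follows.

* **C1** is the testing assumption in RC2. In their notation, $E_0\{(1-\phi_n)L_n(\theta)\}$ is the integral of $1-\phi_n$ under the $n$-fold product of $Q_\theta$. The supremum sign is missing from their display, and we read it as in Kleijn and van der Vaart (2012, Theorem 3.1), from which it is quoted.

* **C2** says only that the posterior variance in $\hat\Sigma$ is defined with probability tending to one. The conclusion of the theorem presupposes this, so it is no restriction. It holds for any proper prior with a finite second moment, because Tonelli's theorem gives
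$$E_0\int(1+\|\theta\|^2)\prod_{i=1}^n\frac{p_\theta(Z_i)}{p_0(Z_i)}\,\pi(\theta)\,d\theta\le\int(1+\|\theta\|^2)\pi(\theta)\,d\theta .$$

* **C3** consists of the Lipschitz bound and Kullback–Leibler expansion in RC1, and the assumptions on $\pi$ and $J$ in RC2. Twice differentiability near $\theta^*$ is implicit in the definition of $I_n(\theta)$ and in RC4. We do not assume that second derivatives are continuous or dominated. The identity $V=I$ is proved in Step 2.

* **C4** is RC4, with continuity of $A$ required only at $\theta^*$.

Three of the original hypotheses are never invoked: the exponential moment $E_0e^{sm}<\infty$, the condition on $E_0(p_\theta/p_{\theta^*})$ for $\theta$ near $\theta^*$, and the prior-mass condition RC3. Theorem 3.1 therefore contains Li and Rice's Theorem 3.2 in full.
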